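\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Nin}{\mathcal{N}_i^{\rm in}}
\newcommand{\ind}{\mathbf{1}_{\{q\in\LL\}}}

\title{Learning Trust Over Directed Graphs with Finite-State Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the protocol of Akg\"un, Day\i, Gil and Nedi\'c, agents learn whom to trust in a directed network by averaging real-valued opinions. The rule uses no global parameter and recovers from arbitrary corruption, but recovery can take exponential time. We ask whether a finite automaton can take the place of an opinion. Keeping their synchronous model and their first-hand trust statistics, we give a deterministic rule in which an agent's report about another agent takes one of $66$ values, and the memory behind the report depends only on the reporting agent's in-degree. Once in-neighbors are classified correctly, an agent $d$ hops from a first-hand observer becomes permanently correct within $O(d\log^2(d+1))$ rounds, from any state and in a network of any size. We also show that, for deterministic rules whose number of states does not depend on the in-degree, i) no recovery bound in terms of $d$ alone is possible, and ii) if the rule treats in-neighbors symmetrically, recovery can fail forever.
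\end{abstract}

\section{Introduction}

Physical side information lets an agent test the legitimacy of the agents it hears \cite{yemini}. Over a directed graph, everything it learns about the remaining agents is second-hand. The protocol of \cite{source}, later used for resilient optimization \cite{dayi}, spreads this information by averaging. Each agent keeps one number in $[0,1]$ about each other agent and updates it without knowing the time or the size of the network. Malicious agents can corrupt these numbers until a random time $T_f$ that nobody observes. Averaging succeeds because it recovers from any state left at $T_f$. In the language of distributed computing, it is self-stabilizing \cite{dijkstra}.

This recovery uses the continuum. A false opinion that circulates on a cycle is diluted a little in each round, sometimes by an exponentially small amount. The standard alternative attaches a hop count to each opinion, so that unsupported opinions grow old and lose \cite{dim}. Hop counts work on one-way links \cite{afek,ducourthial}, but their range grows with the network. \textbf{\emph{We ask whether second-hand trust can be learned, and learned quickly, by finite automata that do not depend on the network.}} Short messages alone are easy to obtain, since a stored hop count can be sent one bit at a time. The difficulty is that a finite automaton cannot store the count.

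The closest results concern self-stabilizing spanning trees on \emph{undirected} graphs. Itkis and Levin \cite{itkis} use a constant number of bits per link and polynomial time, exposing false cycles with an aperiodic sequence. Blin, Petit and Tixeuil \cite{blin} use a constant number of bits per node, with a time bound exponential in the eccentricity of the root. Both use two-way links. Constant-space protocols are also known for one-way rings \cite{mayer}, and the spread of one source's opinion with little memory has been studied under random sampling from the whole population \cite{korman,becchetti}. For general directed graphs, the polynomial-time solutions we know of \cite{afek,ducourthial} store distances.

Our protocol lets the hop count travel without being stored. It exists only as a stream of binary digits, which each agent increments as they pass. An automaton can compare two such streams when their digits line up. We therefore send each count twice, with periods that are powers of $2$ and of $3$. Forcing an alignment by coprime periods is a familiar device in wireless neighbor discovery \cite{dutta}. A corrupted stream could avoid alignment by being irregular, and no single agent can measure its period. We make successive relays verify the period jointly.

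Our contributions are the following: i) we give a deterministic rule with $66$ possible reports and memory depending only on the in-degree; ii) we prove that it recovers at distance $d$ within $O(d\log^2(d+1))$ rounds after $T_f$, which is nearly linear in the index of contraction of \cite{source}; iii) we bound each agent's error probability in terms of its distance and the in-degrees, independently of the network size; iv) we prove two impossibility results for deterministic rules whose memory is independent of the in-degree.

\section{Problem Formulation}

We use the model of \cite{source}. Agents communicate in synchronous rounds over a finite directed graph $G=(V,E)$ with self-loops, and $\Nin$ denotes the in-neighborhood of agent $i$. The set $V$ is partitioned into legitimate agents $\LL$ and malicious agents $\MM$. The partition is unknown, and malicious agents send arbitrary messages. In round $t$, each $i\in\LL$ obtains a trust observation $\alpha_{ij}(t)\in[0,1]$ of each in-neighbor $j$. We write $\Delta=\max_{i\in\LL}|\Nin|$.

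\begin{assumption}[Connectivity]\label{as:conn}
The subgraph $G_\LL$ induced by $\LL$ is strongly connected, and every malicious agent has a legitimate out-neighbor.
\end{assumption}

\begin{assumption}[Trust Observations]\label{as:obs}
On each link the observations are independent over time. For some $\varepsilon>0$, their means are at least $1/2+\varepsilon$ if the sender is legitimate and at most $1/2-\varepsilon$ otherwise.
\end{assumption}

Let $\beta_{ij}(t)=\sum_{k=0}^t(\alpha_{ij}(k)-1/2)$ and $\beta_{ii}(t)=1$. Agent $i$ \emph{trusts} its in-neighbor $j$ in round $t$ if $\beta_{ij}(t)\ge0$. By Hoeffding's inequality, this classification is wrong with probability at most $e^{-2\varepsilon^2t}$. Hence there is an almost surely finite round $T_f$ from which all legitimate agents classify all their in-neighbors correctly.

Fix a target $q\in V$. A legitimate agent $i$ is an \emph{observer} if $q\in\Nin$. For $i\in\LL$, let $d_q(i)$ be the length of a shortest path in $G_\LL$ from an observer to $i$. It is finite by Assumption~\ref{as:conn}. Unless all legitimate agents are observers, $\max_i d_q(i)-1$ is the index of contraction $\widehat{con}\,\overline W_{\mathcal C_q}$ of \cite{source}.

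In \cite{source}, an observer holds the opinion $o_{iq}(t)=\mathbf 1_{\{\beta_{iq}(t)\ge0\}}$, and every other agent averages the opinions of its trusted in-neighbors. Opinions of at least $1/2$ count as trust. Let $T_{\max}$ be the first round from which all legitimate agents classify all targets correctly. The bound on $T_{\max}-T_f$ given there has order $l\Delta^l$, where $l$ is the diameter.

\begin{remark}
Averaging does need exponential time. Take a directed cycle $v_0\to\dots\to v_n\to v_0$, add links from $v_n$ to all other agents, and let $v_0$ be the only observer of a malicious $q$. Suppose $T_f=0$ and the other opinions start at $1$. Then $1-o_{v_nq}(t)$ is the probability that the backward random walk from $v_n$ reaches $v_0$ within $t$ steps. Each excursion from $v_n$ succeeds with probability $2^{-(n-1)}$, so $v_n$ trusts $q$ for at least $2^{n-2}$ rounds, although $\Delta\le3$.
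\end{remark}

\begin{definition}[Finite-State Rule]
A finite-state rule specifies one deterministic finite automaton for each in-degree. An agent runs a separate copy for each target that it does not observe. In each round the automaton reads the previous reports of the in-neighbors about that target, in a fixed order, together with one bit per in-neighbor saying whether it is trusted. Its new state determines a \emph{report}, which includes an opinion $o_{iq}(t)\in\{0,1\}$. All reports belong to one finite alphabet. Observers ignore the reports of others.
\end{definition}

The automata have no access to identifiers, the round number or the network size. The statistics $\beta_{ij}$ are retained from \cite{source}. They are unbounded and shared by all targets, and they are not part of the memory that we count.

\begin{problem}
Find a finite-state rule under which $o_{iq}(t)=\ind$ for all $i\in\LL$, all $q\in V$ and all large $t$, whatever states the automata hold in round $T_f$. Bound the recovery time in terms of $d_q(i)$.
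\end{problem}

\section{Learning Protocol}

A report consists of an opinion bit and a \emph{signal}. A signal is either the symbol $\bot$ or five bits $(x^2,e^2,x^3,e^3,y)$, so there are $2\cdot33=66$ reports. For $b\in\{2,3\}$ we call $x^b$ a digit. A signal with $e^b=1$ is a \emph{$b$-mark}, and a signal with $y=1$ carries a \emph{token}. An agent reads the signal of an in-neighbor that it does not currently trust as $\bot$. In the rest of this section and the next, an agent is not counted among its own in-neighbors.

\begin{definition}[Frame]
Suppose an agent sends consecutive $b$-marks in rounds $a<a'$, with no $\bot$ between them. Then the rounds $(a,a']$ form a \emph{$b$-frame} that \emph{opens} at $a$. Its length is $a'-a$ and its value is $\sum_{l=1}^{a'-a}2^{l-1}x^b(a+l)$. It is \emph{full} if all these digits are $1$. Two frames are \emph{adjacent} if one opens where the other ends.
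\end{definition}

An observer sends the opinion $\mathbf 1_{\{\beta_{iq}(t)\ge0\}}$ and the constant signal $(0,1,0,1,1)$. Its frames have length $1$ and value $0$. An agent at distance $k$ will eventually repeat frames of value $k$, least significant digit first:
\begin{center}
\begin{tabular}{l|ccccccc}
$k$ & 0&1&2&3&4&7&8\\\hline
$2$-frame & 0&1&01&11&0010&1110&0001\\
$3$-frame & 0&1&010&110&001&111&000100000
\end{tabular}
\end{center}
The automaton of a non-observer $i$ has three parts.

\paragraph{Objections.} Agent $i$ \emph{objects} to an in-neighbor $j$ when it finishes reading one of the following patterns, where $u$ is any in-neighbor of $i$.
\begin{enumerate}
\item[O1.] Agent $j$ sends $\bot$.
\item[O2.] A $3$-frame of $j$ has even length or does not contain exactly one token, or exactly one of two adjacent $3$-frames of $j$ is full.
\item[O3.] Agent $u$ sends four $2$-marks with no $\bot$ between them, and $j$ sends no $3$-mark from the first of these rounds through the last.
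\item[O4.] A $2$-frame of $u$ opens together with the first of two adjacent $3$-frames of $j$, ends no later than the second, and has a smaller value than the first.
\end{enumerate}

These tests take $O(1)$ bits for each pair $(j,u)$. For O3, a counter saturating at $4$ is set to zero at each $3$-mark of $j$ and each $\bot$ of $u$, and otherwise counts the $2$-marks of $u$. For O2 and O4, a fresh finite test starts at each $3$-mark of $j$ and is discarded two $3$-marks later, so only two are stored at a time. To compare two frames that open together, the test remembers which had the larger digit at their latest disagreement, padding a finished frame with zeros. Whatever the memory holds in round $0$, we have:
\begin{enumerate}
\item[(P1)] A pattern that lies in rounds $\ge0$ and ends in round $t-1$ causes an objection in round $t$.
\item[(P2)] After $i$ has read two $3$-marks that $j$ sent in rounds $\ge t$, every later objection to $j$ is caused by a pattern lying in rounds $\ge t$.
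\end{enumerate}

\paragraph{Choice of parent.} Agent $i$ stores a nonempty set $S_i$ of in-neighbors. Its \emph{parent} in a round is the first member of $S_i$ at the start of that round. If $i$ objects to its parent, it sends $\bot$ and keeps its opinion. Otherwise it copies the parent's opinion and sends the output of the relay below. It then removes from $S_i$ every agent it objected to in this round. If $S_i$ becomes empty, it is refilled with all in-neighbors. Thus the parent can change only at the end of a round in which $i$ sends $\bot$.

\paragraph{Relay.} For each $b\in\{2,3\}$ the relay stores a carry $c\in\{0,1\}$ and a counter $r\in\{0,\dots,b-1\}$. For $b=3$ it also stores a bit $z$. It processes the parent's signal as follows.
\begin{enumerate}
\item Let $x=x^b$ if $r=0$, and $x=0$ otherwise. Output the digit $x\oplus c$ and set $c\leftarrow xc$.
\item If $b=3$, output the token bit $z$ when $r=0$ and the token bit $0$ otherwise. Then set $z\leftarrow y$.
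\item If $e^b=1$ and either $(c,r)=(0,0)$ or $r=b-1$, output a $b$-mark and set $(c,r)\leftarrow(1,0)$. In all other cases output no $b$-mark and set $r\leftarrow r+e^b$.
\end{enumerate}
The relay adds one to each frame. On overflow, it makes room by overwriting the next $b-1$ frames. The whole automaton has $O(|\Nin|^2)$ bits of memory.

\section{Analysis}

We first show that old frames cannot understate an agent's distance and that their lengths are regular. We then show that an agent stops objecting to the in-neighbors on its shortest paths and keeps objecting to all the others. The main results follow by induction on the distance.

\subsection{Notation}

We fix $q$ and write $d(i)=d_q(i)$. In the lemmas and in the proofs of Section~\ref{sec:main}, rounds are renumbered so that in-neighbors are classified correctly from round $0$ on. The states and reports of non-observers in round $0$ are arbitrary. Malicious in-neighbors are then always read as $\bot$.

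Let $\lambda_k$ be the number of binary digits of $k$, with $\lambda_0=1$. Let $P_k$ and $Q_k$ be the least powers of $2$ and of $3$, respectively, that are at least $\lambda_k$. Thus
\[
\lambda_k\le P_k<2\lambda_k,\qquad \lambda_k\le Q_k<3\lambda_k .
\]
Any frame of value at least $k$ has length at least $\lambda_k$.

\subsection{Propagation of Frames}

\begin{lemma}\label{lem:relay}
Suppose a legitimate non-observer $i$ sends $b$-marks in rounds $1\le a<a'$ and no $\bot$ between them. Then $i$ has the same legitimate parent $p$ in rounds $a,\dots,a'$, and the rounds $(a-1,a'-1]$ are partitioned into $b$-frames of $p$. After a shift by one round, each $b$-frame of $i$ in $(a,a']$ covers either one frame of $p$ that is not full, or $b$ frames of $p$ of which the first is full. Its value is one more than that of the first frame covered. If $b=3$, these frames of $p$ contain no pattern O2.
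\end{lemma}

\begin{proof}
Agent $i$ does not object to its parent in rounds $a,\dots,a'$. So the parent does not change, and by (P1) it shows neither O1 nor O2 in rounds $a-1,\dots,a'-1$. In particular it is legitimate. The relay outputs a mark only on reading one, and it is then in state $(c,r)=(1,0)$. From this state, step 1 adds one to the next frame. If that frame is not full, the carry ends at $0$ and a mark is output. If it is full, the output digits are zeros, followed by a $1$ and further zeros until $b-1$ more marks have been read.
\end{proof}

\begin{lemma}\label{lem:value}
A frame of $i\in\LL$ that opens at $a\ge0$ has value at least $\min\{a,d(i)\}$.
\end{lemma}

\begin{proof}
This is trivial if $a=0$ or $i$ is an observer. Otherwise Lemma~\ref{lem:relay} and induction on $a$ give a value of at least $1+\min\{a-1,d(p)\}$, and $d(p)\ge d(i)-1$.
\end{proof}

The next lemma is the purpose of the tokens. It establishes an equality of lengths that no individual agent tests.

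\begin{lemma}\label{lem:equal}
Suppose $i\in\LL$ sends two adjacent $3$-frames of total length $L$, the first opening at $a\ge(L+1)^2$. Then the two frames have the same length.
\end{lemma}

\begin{proof}
Put $i_0=i$ and apply Lemma~\ref{lem:relay} repeatedly. This gives agents $i_1,i_2,\dots$ such that the rounds $(a-h,a-h+L]$ are partitioned into $3$-frames of $i_h$. Stop when $i_h$ is an observer or $h=a$. Let $w_h$ be the word of $L$ signals sent by $i_h$ in these rounds.

For $h\ge1$ the word $w_h$ contains no pattern O2, so either all of its frames are full or none is. In the first case the step from $w_h$ to $w_{h-1}$ merges the frames in triples. In the second case it keeps the marks in place, and position $l+1$ of $w_{h-1}$ has a token exactly when position $l$ of $w_h$ has one, for $1\le l<L$. In both cases, if all frames of $w_h$ have equal length, so do all frames of $w_{h-1}$. It therefore suffices to find one word whose frames have equal length. The word of an observer is such a word, so assume that the chain continues to $h=a$.

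Consider the $a-1\ge L^2+2L$ steps from $w_a$ to $w_1$. Fewer than $L$ of them merge, because merging reduces the number of frames. So there is a run of $L$ consecutive steps without merging. Throughout this run each frame contains exactly one token. Hence the token of a frame advances one position per step, and after the last position it must reappear in the first.

Let $I$ and $I'$ be adjacent frames in this run, with $I$ first. The steps at which a token leaves the last position of $I$ form a residue class modulo $|I|$ within the run. The steps at which a token appears in the first position of $I'$ form a residue class modulo $|I'|$. These are the same steps. Since $L\ge|I|+|I'|$, two of them differ by $\min\{|I|,|I'|\}$. Both lengths divide this difference, so $|I|=|I'|$.
\end{proof}

\subsection{Learning a Shortest Path}

\begin{definition}[Steady Agent]
An agent is \emph{$k$-steady from round $t$} if, in rounds $\ge t$, it sends no $\bot$, its $2$-marks form a residue class modulo $P_k$, its $3$-marks and its tokens each form a residue class modulo $Q_k$, every frame that opens has value $k$, and its opinion is $\ind$.
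\end{definition}

Observers are $0$-steady from round $0$.

\begin{lemma}\label{lem:steady}
Suppose $p$ is $k$-steady from round $t-1$, and from round $t\ge1$ on, agent $i$ has parent $p$ and does not object to it. Then $i$ is $(k+1)$-steady from round $t+9\lambda_k$.
\end{lemma}

\begin{proof}
From any state, the relay outputs a $b$-mark on one of the next $b$ marks that it reads. Since $2P_k$ and $3Q_k$ are less than $9\lambda_k$, agent $i$ sends a mark of each kind before round $t+9\lambda_k$. By Lemma~\ref{lem:relay}, its subsequent frames have value $k+1$.

A frame of value $k$ and length $P_k$ is full exactly when $\lambda_{k+1}>P_k$. In that case $P_{k+1}=2P_k$, and otherwise $P_{k+1}=P_k$. The same holds for $Q_k$ with the factor $3$. So the frames of $i$ have the required lengths. In the first $Q_k$ positions of each $3$-frame, agent $i$ outputs a delayed copy of the tokens of $p$, and it outputs none in the remaining positions. Each frame therefore has one token, always in the same position. The opinion is copied from $p$.
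\end{proof}

\begin{lemma}\label{lem:object}
Suppose all agents at distance $k$ are $k$-steady from round $t_k\ge k$, and let $d(i)=k+1$. Call an in-neighbor of $i$ \emph{good} if it is legitimate and at distance $k$. Put
\[
t'=t_k+(8P_k+1)^2,\qquad W=4P_k(P_k+2).
\]
After round $t'$, agent $i$ never objects to a good in-neighbor, and it objects to each other in-neighbor at least once in every $W$ consecutive rounds.
\end{lemma}

\begin{proof}
Write $\lambda,P,Q$ for $\lambda_k,P_k,Q_k$. Let $j$ be good. Since $t'>t_k+2Q$, by (P2) we need only exclude patterns in rounds $\ge t_k$. Steadiness excludes O1 and O2. Every legitimate in-neighbor of $i$ has distance at least $k$. By Lemma~\ref{lem:value}, its frames in these rounds have value at least $k$, which excludes O4. They also have length at least $\lambda$. Three adjacent ones thus cover at least $3\lambda>Q$ rounds, which include a $3$-mark of $j$. This excludes O3.

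Now let $j$ not be good. If $j$ is malicious, O1 applies in every round. Otherwise $d(j)\ge k+1$. Suppose that $i$ does not object to $j$ in $W$ consecutive rounds after $t'$, and consider the signals read in this window. They were sent in rounds $\ge t'$, and none from $j$ is $\bot$. Let $u$ be a good in-neighbor, which exists because $d(i)=k+1$.

Any $4P$ consecutive rounds of the window contain four $2$-marks of $u$. By O3 they contain a $3$-mark of $j$. So the window contains consecutive $3$-marks $a_1<\dots<a_{P+2}$ of $j$ with gaps of at most $4P$. By Lemma~\ref{lem:equal}, applied with $L\le8P$, all these gaps equal one number $R$. By O2, $R$ is odd. Since $P$ is a power of $2$, the rounds $a_1,\dots,a_P$ cover all residues modulo $P$. Hence $u$ sends a $2$-mark in some round $a_l$ with $l\le P$.

The $2$-frame of $u$ opening at $a_l$ has value $k$. The $3$-frame of $j$ opening there has value at least $k+1$, by Lemma~\ref{lem:value} and $t'\ge k+1$. In particular $R\ge\lambda$, so $P<2R$ and the frame of $u$ ends before $a_{l+2}$. This is pattern O4, which contradicts (P1).
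\end{proof}

\subsection{Main Results}\label{sec:main}

Define $\tau(d)=300\,d\,\lceil\log_2(d+1)\rceil^2$.

\begin{theorem}[Finite-state learning in nearly linear time]\label{thm:main}
Let Assumption~\ref{as:conn} hold, and suppose all legitimate agents classify their in-neighbors correctly from round $t_0$ on. Under the protocol of Section 3, which has $66$ reports and $O(|\Nin|^2)$ bits of memory per target,
\[
o_{iq}(t)=\ind\qquad\text{for all } i\in\LL,\ q\in V,\ t\ge t_0+\tau(d_q(i)).
\]
This holds for arbitrary states of the automata in round $t_0$ and arbitrary malicious behavior.
\end{theorem}

\begin{proof}
Renumber rounds so that $t_0=0$. We construct $t_k\ge k$ such that all agents at distance $k$ are $k$-steady from round $t_k$. The case $k=0$ holds. Given $t_k$, let $d(i)=k+1$ and apply Lemma~\ref{lem:object}.

If $S_i$ contains no good agent at the end of round $t'$, it is emptied and refilled within $W$ rounds. So in either case it contains a good agent at the end of round $t'+W$. Good agents are never removed, so there is no later refill. After $W$ further rounds, $S_i$ contains only good agents and no longer changes. By Lemma~\ref{lem:steady} we may take $t_{k+1}=t'+2W+1+9\lambda_k$. Using $P_k\le2\lambda_k-1$,
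\[
t_{k+1}-t_k\le(16\lambda_k-7)^2+8(4\lambda_k^2-1)+1+9\lambda_k\le 300\lambda_k^2 .
\]
Summing over $k<d$ gives $t_d\le\tau(d)$.
\end{proof}

Information needs $d$ rounds to travel $d$ hops, so the bound is optimal up to the squared logarithm. The proof uses only that every legitimate agent is reachable from an observer, and it shows that the parents stabilize on a shortest-path forest. The protocol is therefore also a self-stabilizing breadth-first search for synchronous directed networks of finite automata.

\begin{corollary}
Under Assumptions~\ref{as:conn} and~\ref{as:obs}, almost surely $T_{\max}\le T_f+\tau(D)<\infty$, where $D=\max_{i,q}d_q(i)$ is at most one more than the largest index of contraction.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} on each sample path with $t_0=T_f$.
\end{proof}

The memory can be reduced to a constant per link, at the cost of a factor $\Delta$ in time.

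\begin{proposition}
There is a finite-state rule with the same reports and $O(|\Nin|)$ bits of memory per target for which Theorem~\ref{thm:main} holds with $\Delta\tau$ in place of $\tau$.
\end{proposition}

\begin{proof}
Store only the parent $j$, and run only the tests for the pairs $(j,u)$. On an objection, send $\bot$, move to the next in-neighbor in cyclic order, and clear the tests. Properties (P1) and (P2) hold for the signals read during the tenure of one parent. After a clearing, only patterns within the new tenure cause objections. Lemmas~\ref{lem:relay}--\ref{lem:steady} are unchanged.

By the proof of Lemma~\ref{lem:object}, after round $t'$ a parent that is not good lasts at most $W$ rounds, and a newly chosen good parent is kept forever. By (P2), a good parent already held at the end of round $t'$ is either dropped within $2Q_k\le W$ rounds or kept forever. So the parent is good and fixed after round $t'+\Delta W$. The induction above now gives $t_{k+1}-t_k\le300\Delta\lambda_k^2$.
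\end{proof}

\subsection{Finite-Time Analysis}

The time $T_f$ involves every link in the network. An individual agent does not have to wait for it.

\begin{proposition}
Let Assumptions~\ref{as:conn} and~\ref{as:obs} hold, let $i\in\LL$ and $q\in V$, and put $\tau=\tau(d_q(i))$. Under the protocol of Section 3, for all $t\ge0$,
\[
\Pr\big(o_{iq}(s)\ne\ind\text{ for some }s\ge t+\tau\big)\le
\min\{|E|,\Delta^{\tau+1}\}\,\frac{e^{-2\varepsilon^2t}}{1-e^{-2\varepsilon^2}}.
\]
\end{proposition}

\begin{proof}
Let $B_r$ be the set of agents with a path of length at most $r$ to $i$ in $G_\LL$. At most $\min\{|E|,\Delta^{\tau+1}\}$ links end in $B_\tau$. By a union bound, outside an event of the stated probability, all these links are classified correctly from round $t$ on.

Fix $s\ge t+\tau$. Compare the actual run with one that starts from the same non-observer states in round $s-\tau$ and in which all classifications in the network are correct. By induction on $r$, the two runs agree on $B_{\tau-r}$ in round $s-\tau+r$. So they agree at $i$ in round $s$, where the second run is correct by Theorem~\ref{thm:main}.
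\end{proof}

\section{Necessity of Degree-Dependent Memory}

Our automata grow with the in-degree, whereas an averaging agent holds a single number. We now examine finite-state rules that do not grow.

A \emph{degree-independent rule} has a single finite state set $\Sigma$, and each state determines an opinion. We let agents report their entire state, which only strengthens the negative results. A non-observer with $n$ other in-neighbors, all trusted, applies a map $f_n:\Sigma\times\Sigma^n\to\Sigma$ to its own state and theirs. An observer with first-hand verdict $\theta\in\{0,1\}$ applies a map $g_\theta:\Sigma\to\Sigma$. The rule is \emph{symmetric} if $f_n$ depends on the neighbors' states only through their multiset $\mu$, in which case we write $f(s,\mu)$. Every deterministic rounding of the averaging rule to a fixed finite grid is symmetric.

In both theorems below, the networks satisfy Assumption~\ref{as:conn} and all first-hand classifications are correct from round $0$. Thus $\theta=\ind$.

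\begin{theorem}[No bound in terms of distance alone]\label{thm:hj}
For every degree-independent rule there is a $d$ with the following property. For every $T$, there are a network, initial states and a legitimate agent $v$ with $d_q(v)\le d$ whose opinion in round $T$ is wrong.
\end{theorem}

We use the Hales--Jewett theorem \cite{hj} in the following form. For all $m$ and $c$ there is an $n$ such that, for every $c$-coloring of $\{1,\dots,m\}^n$, some word $w\in\{1,\dots,m,*\}^n$ contains a $*$ and receives the same color whichever single letter is substituted for all its $*$'s.

\begin{proof}
Consider trees directed toward the root, with all leaves at depth $k$, whose other nodes are non-observers. The state of the root in round $k$ is determined by the initial states in the tree. Let $\Sigma_k$ be the set of states obtainable in this way. Discarding the leaves and the first round shows that $\Sigma_{k+1}\subseteq\Sigma_k$. Hence there is $k_0\ge1$ with $\Sigma_{k_0}\subseteq\Sigma_k$ for all $k$. We take $d=k_0+1$.

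Let $v_0$ be an observer, joined to $q$ in both directions. A \emph{messenger} is a path of $k_0$ non-observers fed by $v_0$. After $k_0$ rounds, its last agent always holds a state in $\Sigma_{k_0}$. For each $\theta$, initialize $v_0$ and the messenger in a configuration reached after $k_0$ rounds, so that this holds from round $0$.

For each $s\in\Sigma_{k_0}$ and $0\le t\le T$, choose an initialized tree of depth $t$ whose root holds $s$ in round $t$. Feed each leaf from $v_0$ through a path of $T$ further agents with fixed initial states. Call the result a \emph{decoy}. The states of its root in rounds $0,\dots,T$ do not depend on $v_0$. Let $\gamma_1,\dots,\gamma_m$ be these sequences of root states, one for each decoy.

Color a word $w\in\{1,\dots,m\}^n$ by the function
\[
(s,t)\longmapsto f_n\big(s,\gamma_{w_1}(t),\dots,\gamma_{w_n}(t)\big),\qquad s\in\Sigma,\ 0\le t\le T.
\]
The number of colors is bounded independently of $n$. Take $n$ and a word $w$ from the Hales--Jewett theorem, and let $\phi$ be the common color. Give a new agent $v$ exactly $n$ other in-neighbors. The $l$th is the root of a copy of decoy $w_l$ if $w_l\ne*$, and the last agent of a copy of the messenger otherwise. Add the link $v\to v_0$. Assumption~\ref{as:conn} holds, and $d_q(v)\le k_0+1$.

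In each round $t\le T$, all messengers show $v$ the same state. It lies in $\Sigma_{k_0}$, so it equals $\gamma_a(t)$ for some $a$. Therefore $v$ moves from its state $s$ to $\phi(s,t)$, whichever value $\theta$ has. Started in the same state, $v$ holds the same opinion in round $T$ for both values of $\theta$, and it is wrong for one of them.
\end{proof}

In this construction the in-degree grows with $T$. It does not exclude bounds that also depend on $\Delta$ or $|V|$. For symmetric rules we can exclude every bound.

\begin{theorem}[Symmetric rules fail]\label{thm:sym}
For every symmetric degree-independent rule with $K$ states, there are a network of $2^{O(K)}$ agents and initial states from which some legitimate agent is wrong in infinitely many rounds.
\end{theorem}

\begin{proof}
For each nonempty multiset $\mu$, choose a cycle $\Psi(\mu)\subseteq\Sigma$ of the map $f(\cdot,\mu)$. Choose also a cycle $A_\theta$ of $g_\theta$. A \emph{block of type} $X\subseteq\Sigma$ is a group of $|X|$ agents, one in each state of $X$. Write $X+Y$ for the multiset sum. Suppose each agent in a block of type $\Psi(X+Y)$ listens to exactly two other blocks, of types $X$ and $Y$. Then one round only permutes the states within the block, so its type is preserved. The same is true of a block of observers of type $A_\theta$.

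Let $J=2^K$. For a type $Z$, let $X_\theta(Z)$ be the $J$th iterate of $A_\theta$ under $F_Z:X\mapsto\Psi(X+Z)$. There are fewer than $J$ nonempty types, so $X_\theta(Z)$ lies on a cycle of $F_Z$. Choose a cycle $Z_1,\dots,Z_r$ of the map $Z\mapsto\Psi(X_0(Z)+X_1(Z))$, with indices modulo $r$.

For each $\theta$ we build a network. It has one block of observers of type $A_\theta$ and one block $B_l$ of type $Z_l$ for each $l$. For each $l$, add:
\begin{enumerate}
\item a chain of $J$ blocks of types $F_{Z_l}(A_\theta),\dots,F_{Z_l}^J(A_\theta)$, each listening to $B_l$ and to its predecessor, where the predecessor of the first is the block of observers;
\item a ring of blocks that goes twice around the cycle of $F_{Z_l}$ through $X_{1-\theta}(Z_l)$, each listening to $B_l$ and to its predecessor.
\end{enumerate}
Let $B_{l+1}$ listen to the last block of this chain and to one block of type $X_{1-\theta}(Z_l)$ in this ring. Finally, let the observers listen to all agents, including an additional agent $q$ that listens to them. The observers reach the chains, the chains reach the blocks $B_l$, and these reach the rings. So Assumption~\ref{as:conn} holds, and there are $O(K4^K)$ agents.

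Every block keeps its type forever. In both networks, an agent of $B_1$ sees the multiset $X_0(Z_r)+X_1(Z_r)$ in every round. It therefore follows the same sequence of states for $\theta=0$ and $\theta=1$, and it is wrong infinitely often in at least one of the two networks.
\end{proof}

\section{Conclusion}

In a synchronous directed network, second-hand trust needs neither real-valued opinions nor stored hop counts. Finite automata exchanging $66$ possible reports recover from arbitrary corruption in time nearly linear in the distance to an observer. A deterministic guarantee in terms of distance alone requires their memory to grow with the in-degree. We do not know whether the squared logarithm can be removed, or whether randomized rules can escape Theorems~\ref{thm:hj} and~\ref{thm:sym} while recovering in polynomial time.

\end{document}
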